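# Non-linear Sufficient Reductions that Survive Normal Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When $X|Y$ is elliptically contoured with a common scatter matrix, linear forms and one quadratic form make up a sufficient reduction. We show that this shape is forced by a requirement unrelated to ellipticity, namely that the reduction survive measurement error. Let $X$ have an almost everywhere positive density and be observed with independent $N(0,t\Delta)$ error. Call a Borel reduction *stable* if, for all small $t$, it remains sufficient for every response for which it was sufficient. We prove that (a) the stable reductions are exactly those given by an algebra of polynomials on a subspace that contains the squared $\Delta$-distance to a point and is closed under the Laplacian, provided the density of $X$ factors accordingly; (b) for continuous positive densities, a real-analytic reduction that is allowed to change with $t$ can keep its dimension only if it solves the isoparametric equations, so that a single index must be a function of a linear form or of the distance to an affine subspace; (c) if $X$ is elliptically contoured and not normal, every non-constant stable reduction determines the Mahalanobis distance.

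## 1 Introduction

A reduction $T(X)$ of a predictor $X\in\mathbb R^p$ is sufficient for a response $Y$ if $Y$ and $X$ are independent given $T(X)$ (Cook 2007). Sufficient Dimension Reduction (SDR) was developed for linear $T$, beginning with Sliced Inverse Regression (SIR, Li 1991) and Sliced Average Variance Estimation (SAVE, Cook and Weisberg 1991). Bura and Forzani (2015) showed that linearity is too narrow. If $X|Y\sim EC_p(\mu_Y,\Delta,g_Y)$, then

$$\big(\alpha^T(X-\mu),\ (X-\mu)^T\Delta^{-1}(X-\mu)\big) \tag{1}$$

is sufficient, where $\mu=E(X)$ and $\alpha$ spans $\Delta^{-1}\mathrm{span}(\mu_Y-\mu)$. Apart from trivial cases, the linear part suffices only under normality with constant variance.

General non-linear SDR places no restriction on the shape of a reduction (Lee, Li and Chiaromonte 2013; Zeng and Bura 2026). Sufficiency alone cannot impose one, since any $T$ is sufficient for $Y=T(X)$. This leaves open whether (1) is peculiar to one model, and which other non-linear reductions have the properties that make linear ones useful.

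One such property is tolerance of measurement error. Following Carroll and Li (1992), Li and Yin (2007) proved that, for normal predictors and errors, the central subspace is unchanged when $X$ is replaced by a linearly adjusted noisy copy. Nghiem et al. (2023) studied normal inverse regression models. These results concern linear reductions. We know of no counterpart for non-linear reductions and of no converse.

Here we classify all pairs of a Borel reduction and an almost everywhere positive predictor density for which sufficiency survives small normal errors, whatever the response. No smoothness, moment or ellipticity condition is assumed. The reduction turns out to be polynomial, and it always contains a quadratic form like the one in (1), possibly restricted to a subspace.

The answer uses the Laplacian algebras of Mendes and Radeschi (2020). Building on Lytchak and Radeschi (2018), they related these algebras to partitions of a sphere into equidistant submanifolds. The same differential conditions govern Markov functions of Brownian motion (Pauwels and Rogers 1988). That work starts from a smooth or polynomial structure. We start from a conditional independence, so regularity, equidistance and compactness of the level sets must all be derived, along with the form of the unknown density.

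Section 2 gives the classification. Section 3 lets the reduction change with the error variance. Section 4 characterizes normality by the absence of the quadratic component, Section 5 obtains stable reductions from inverse moments, and Section 6 concludes.

Throughout, the observed predictor is $W_t=X+\sqrt t\,Z$, with $Z\sim N(0,\Delta)$ independent of $(X,Y)$ and $\Delta>0$. Replacing $X$ by $\Delta^{-1/2}X$, we take $\Delta=I_p$.

### 1.1 Example: t and normal predictors

Measurement error can create the quadratic component of (1). It can also destroy a quadratic reduction.

**Proposition 1** *Let $p\ge2$, $t>0$ and $W=W_t$.*

*(a) Let $X$ be spherical $t$ with more than one degree of freedom. If $X_1$ is sufficient for $Y$, then $(W_1,|W|^2)$ is sufficient for the regression of $Y$ on $W$. For $Y=X_1$, the coordinate $W_1$ alone is not.*

*(b) Let $X\sim N(0,I_p)$ and $Y=\sum_j jX_j^2$. Every sufficient reduction for the regression of $Y$ on $W$ determines $(W_1^2,\dots,W_p^2)$.*

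**Proof of Proposition 1:** (a) The law of $(X,W)$ is invariant under orthogonal maps fixing the first coordinate, which gives sufficiency. Write the density of $W$ as $\exp\varphi(|w|^2)$. Tweedie's formula (Efron 2011) gives $E(X_1|W=w)=w_1\{1+2t\varphi'(|w|^2)\}$. This is a function of $w_1$ only if $\varphi'$ is constant, and $W$ is not normal.

(b) Given $W=w$, the vector $X$ is normal with mean $w/(1+t)$ and scalar covariance. The $n$th conditional cumulant of $Y$ is therefore $a_n+b_n\sum_j j^nw_j^2$ with $b_n>0$. The first $p$ cumulants determine all the $w_j^2$. □

## 2 Sufficient Reductions that are Stable under Measurement Error

Assume that $X$ has a density $u$ that is positive almost everywhere. Two reductions are *equivalent* if each is almost everywhere a Borel function of the other. A Borel map $T:\mathbb R^p\to\mathbb R^m$ is *stable* if there is $t_0>0$ such that, for every response $Y$,

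$$Y\perp\!\!\!\perp X\mid T(X)\quad\Longrightarrow\quad Y\perp\!\!\!\perp W_t\mid T(W_t)\ \text{ for all } 0<t<t_0 .$$

Let $L$ denote the Laplacian, $H_f$ the Hessian of $f$, and $\Gamma(f,h)=\nabla f^T\nabla h$. All algebras of functions below contain the constants. Since $2\Gamma(f,h)=L(fh)-fLh-hLf$, an algebra closed under $L$ is closed under $\Gamma$.

A *Laplacian algebra* on a Euclidean space $A$ is an algebra $\mathcal P$ of real polynomials that contains $|x|^2$ and is closed under $L$. It contains the homogeneous parts of its members, because $\Gamma(|x|^2,f)=2x^T\nabla f$. By Hilbert's basis theorem, applied to the polynomials $f(x)-f(x')$, finitely many homogeneous members $q=(q_1,\dots,q_r)$, with $q_1=|x|^2$, separate the same pairs of points as $\mathcal P$. We call $q$ a *Laplacian reduction* on $A$.

**Theorem 1** *Let $X$ have an almost everywhere positive density. A Borel reduction $T$ is stable if and only if there are an orthogonal decomposition $\mathbb R^p=A\oplus B$, a point $c\in A$ and a Laplacian reduction $q$ on $A$ such that*

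*(i) $T(x)$ is equivalent to $q(x_A-c)$, where $x_A$ is the projection of $x$ on $A$;*

*(ii) $X_A$ and $X_B$ are independent, and the density of $X_A$ is a function of $q(x_A-c)$.*

*In that case sufficiency is preserved for every $t>0$.*

If $q$ has rank one, each $q_i$ is locally constant on the unit sphere of $A$. Hence $T$ is equivalent to a linear form or to $|x_A-c|^2$, the two ingredients of (1). The reduction (1) is itself Laplacian with $A=\mathbb R^p$.

Further examples are the maximal invariants of compact orthogonal groups and the maps $(|x|^2,x^TQ_0x,\dots,x^TQ_rx)$, where the $Q_i$ are symmetric and $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$. For most such systems the level sets are not the orbits of an orthogonal group (Radeschi 2014). Stable reductions therefore need not come from invariance.

### 2.1 Preliminaries

Let $P_t$ be convolution with the $N(0,tI_p)$ density, $u_t=P_tu$ and $\ell_t=\log u_t$. For bounded $g$ put

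$$K_tg(x)=E\{g(X)\mid W_t=x\}=P_t(gu)(x)/u_t(x).$$

This is real-analytic in $(x,t)\in\mathbb R^p\times(0,\infty)$ and tends to $g$ almost everywhere as $t\to0$. The heat equation gives

$$2\,\partial_tK_tg=LK_tg+2\Gamma(\ell_t,K_tg). \tag{2}$$

Let $\mathcal G$ be the set of bounded functions that are almost everywhere equal to a Borel function of $T$. If $T$ is sufficient for $Y$, then $E\{h(Y)|W_t\}=K_tg(W_t)$ with $g=E\{h(Y)|X\}\in\mathcal G$. The response $Y=T(X)$ produces every $g\in\mathcal G$. Thus stability means

$$K_t\mathcal G\subset\mathcal G,\qquad 0<t<t_0. \tag{3}$$

Given $W_t=x$, the vector $(X-x)/\sqrt t$ has density proportional to $e^{-|v|^2/2}u(x+\sqrt t\,v)$. At a Lebesgue point of $u$ with $u(x)>0$, this density tends to the standard normal one in $L^1((1+|v|^2)dv)$. Also $\nabla K_tg(x)=t^{-1}\mathrm{cov}\{X,g(X)|W_t=x\}$. At such points, for bounded smooth $g$ and $h$,

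$$\nabla K_tg\to\nabla g,\qquad t^{-1}\{K_t(gh)-K_tg\,K_th\}\to\Gamma(g,h)\qquad(t\to0). \tag{4}$$

The convergence is locally uniform if $u$ is continuous and positive.

Now let $\mathcal A$ be an algebra of real-analytic functions on a Euclidean space. Write $x\sim x'$ if $f(x)=f(x')$ for all $f\in\mathcal A$, and call a Borel function *basic* if it is constant on the classes. Any family of continuous functions that defines the classes has a countable subfamily that does so. By Blackwell's theorem, every basic function is a Borel function of that subfamily.

Let $N_x=\{\nabla f(x):f\in\mathcal A\}$ and $k=\max_x\dim N_x$. Call $x$ *regular* if $\dim N_x=k$. The regular points form an open set with null complement.

Near a regular point, every member of $\mathcal A$ is a smooth function of any $k$ members with independent gradients. The class is then locally a submanifold with normal space $N_x$, so every basic $C^1$ function has its gradient in $N_x$. If $\mathcal A$ is closed under $\Gamma$, Gram determinants are basic, and a point equivalent to a regular point is regular.

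The next two lemmas are proved in the Appendix. They are versions, for algebras of analytic functions, of familiar facts about Riemannian foliations.

**Lemma 1** *Let $\mathcal A$ be closed under $\Gamma$, let $f\in\mathcal A$, and put $\Phi_s(x)=x+s\nabla f(x)$.*

*(a) If $x\sim x'$, then $\Phi_s(x)\sim\Phi_s(x')$ for all real $s$.*

*(b) If $x$ is regular, then $\Phi_s(x)$ is regular for all $s$ outside a discrete set. Whenever both are regular, there is $h\in\mathcal A$ with $\nabla h(\Phi_s(x'))=\nabla f(x')$ for all $x'\sim x$.*

**Lemma 2** *Let $\mathcal A$ be closed under $L$.*

*(a) If $g$ is basic, $x\sim x'$ and $V$ is spherically distributed, then $g(x+V)$ and $g(x'+V)$ have the same law. In particular, $P_tg$ is basic whenever it is defined.*

*(b) If some non-zero continuous basic function $g\ge0$ has compact support, then $|x-c|^2$ is basic for some $c$.*

*(c) Suppose $|x|^2$ is basic. For basic $g$, the functions $\int g(y)(x^Ty)^jdy$ and $\int g(y)e^{ix^Ty}dy$ are basic when the integrals converge absolutely for all $x$. The basic polynomials form a Laplacian algebra that separates the classes.*

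### 2.2 Proof of Theorem 1

Suppose (i) and (ii) hold, and let $u_A$ be the density of $X_A$. For $g\in\mathcal G$, independence gives $K_tg=P_t(gu_A)/P_tu_A$, computed in $A$. By Lemma 2(a), numerator and denominator are functions of $q(x_A-c)$. Hence (3) holds for all $t>0$.

Conversely, assume (3). Put $x\sim x'$ if $K_tg(x)=K_tg(x')$ for all $g\in\mathcal G$ and $t<t_0$. By analyticity the equality then holds for all $t>0$. Let $\mathcal A$ be the algebra of all real-analytic functions that are constant on these classes. It defines the same classes.

Choose countably many of the functions $K_tg$, $t<t_0$, that separate the classes, and collect them in a continuous map $\Psi:\mathbb R^p\to\mathbb R^{\mathbb N}$. By (3), $\Psi$ is almost everywhere a function of $T$. Since $K_tg\to g$, the converse also holds. Thus $T$ is equivalent to $\Psi$, and $K_tg\in\mathcal A$ for every bounded basic $g$ and every $t>0$. If $k=0$, then $T$ is constant and we take $A=\{0\}$. Assume $k\ge1$.

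**Step 1. The classes are equidistant.** Let $F$ be the class of a point $y$, and let $O_n$ be the preimage under $\Psi$ of the open ball of radius $1/n$ about $\Psi(y)$, in a metric for $\mathbb R^{\mathbb N}$. Since $u$ charges every open set,

$$-2t\log K_t1_{O_n}(x)\to\mathrm{dist}(x,O_n)^2\qquad(t\to0).$$

So $\mathrm{dist}(\cdot,O_n)$ is basic. By continuity of $\Psi$ and compactness of closed balls, it increases to $\mathrm{dist}(\cdot,F)$. The distance to any union of classes is therefore basic. Since classes are closed,

$$\text{if } x\sim x' \text{ and } y\in\mathbb R^p,\text{ there is } y'\sim y \text{ with } |y'-x'|\le|y-x|. \tag{5}$$

By (5), each $f\in\mathcal A$ takes the same set of values on equal balls about $x$ and $x'$. Hence $|\nabla f|$ is basic, and by polarization $\mathcal A$ is closed under $\Gamma$.

**Step 2. For $f\in\mathcal A$ and $t>0$, both $Lf$ and $\Gamma(\ell_t,f)$ are basic.** Let $x$ be a regular Lebesgue point of $u$ with $u(x)>0$, and let $x'\sim x$. Choose $f_1,\dots,f_k\in\mathcal A$ with independent gradients at $x$. Composing with $\tanh$, we may take them bounded.

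Each $f\in\mathcal A$ equals $\varphi(f_1,\dots,f_k)$ near $x$ for a smooth $\varphi$. By (5), the same $\varphi$ serves near $x'$. Put $L_tf=Lf+2\Gamma(\ell_t,f)$. The $\Gamma(f_i,f_j)$ are basic, so the chain rule gives

$$L_tf(x)-L_tf(x')=\sum_i\partial_i\varphi\;\eta_i(t),\qquad \eta_i(t)=L_tf_i(x)-L_tf_i(x'). \tag{6}$$

For $f=K_tf_j$ the left side vanishes by (2). The Gram determinant of $\nabla K_tf_1(x),\dots,\nabla K_tf_k(x)$ is analytic in $t$, and by (4) it is non-zero for small $t$. Hence all $\eta_i(t)$ vanish outside a discrete set of $t$, and by continuity for every $t>0$.

By (6), $L_tf(x)=L_tf(x')$ for every $f\in\mathcal A$. The points $x$ considered are dense, so (5) and continuity show that $L_tf$ is basic. Finally,

$$|\nabla\ell_t(x)|\le\frac{t^{-1/2}}{E\exp(-|X-x|^2/2t)}\to0\qquad(t\to\infty).$$

Thus $Lf$ is basic, and so is $\Gamma(\ell_t,f)=(L_tf-Lf)/2$.

**Step 3. A function that is constant along normal lines.** The density $u_1$ is positive and Lipschitz, and it vanishes at infinity. Let $M(x)=\sup_{x'\sim x}u_1(x')$, which is Lipschitz by (5), and let $w=u_1/M$. We claim that

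$$w(x+v)=w(x)\qquad\text{for regular } x \text{ and } v\in N_x. \tag{7}$$

Write $v=\nabla f(x)$ and let $x'\sim x$. Whenever $\Phi_s(x)$ is regular, Lemma 1(b) gives

$$\frac{d}{ds}\ell_1(\Phi_s(x'))=\Gamma(\ell_1,h)(\Phi_s(x')).$$

By Step 2 and Lemma 1(a), the right side is the same for all $x'\sim x$. Integrating, $u_1(\Phi_1(x'))/u_1(x')=u_1(x+v)/u_1(x)$. Multiplying by $u_1(x')$ and taking the supremum over $x'$ gives $w(x+v)\le w(x)$.

If $x+v$ is regular, then $-v\in N_{x+v}$ by Lemma 1(b), and the reverse inequality follows. Continuity gives (7) in general. The use of normal lines here is suggested by the dual foliations of Wilking (2007).

**Step 4. The convex hull of a class.** This step adapts the soul construction of Cheeger and Gromoll (1972); see also Boltner (2007). Let $F$ be a class and $C$ its closed convex hull.

First, $C$ is a union of classes. Let $z\notin C$ and $z'\sim z$. There are a unit vector $e$ and $\epsilon>0$ such that $\mathrm{dist}(z+se,F)\ge s+\epsilon$ for all $s>0$. By (5), choose $z_s\sim z+se$ with $|z_s-z'|\le s$. Then $|z_s|\to\infty$, and $|y-z_s|\ge|z'-z_s|+\epsilon$ for $y\in F$. Any limit $e'$ of the directions of $z_s-z'$ satisfies $e'^T(y-z')\le-\epsilon$ on $F$. Hence $z'\notin C$.

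Second, $\mathrm{dist}(\cdot,F)$ is bounded on $C$. Otherwise, fix $x_0\in F$ and take $z_n\in C$ with $\mathrm{dist}(z_n,F)\to\infty$. By (5) we can move $z_n$ within its class so that $|z_n-x_0|=\mathrm{dist}(z_n,F)$. A limit $e$ of the directions of $z_n-x_0$ then satisfies $e^T(y-x_0)\le0$ on $F$, hence on $C$. This fails at $y=z_n$ for suitable large $n$.

It follows from (5) that every class in $C$ meets a fixed ball about $x_0$. Therefore $M\ge\delta$ on $C$ for some $\delta>0$.

**Step 5. The classes are compact modulo a subspace.** Let $\pi$ be the nearest point projection onto $C$. The function $\mathrm{dist}(\cdot,C)^2$ is basic and $C^1$, with gradient $2\{y-\pi(y)\}$. So $y-\pi(y)\in N_y$ for regular $y$. By (7) and continuity, $w\circ\pi=w$.

For regular $x$ and $v\in N_x$ we obtain

$$u_1(\pi(x+sv))\ge\delta\,w(x)>0\qquad\text{for all } s\in\mathbb R.$$

Since $u_1$ vanishes at infinity, $\pi(x+sv)$ stays bounded. Let $e$ be a recession direction of $C$, so that $C+e\subset C$. Then $e^T\{y-\pi(y)\}\le0$ for all $y$. Thus $e^T(x+sv)$ is bounded above on $s\in\mathbb R$, which forces $e^Tv=0$.

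Let $A$ be the span of the spaces $N_x$ at regular points, and let $B=A^\perp$. Members of $\mathcal A$ depend on $x_A$ only, so $F+B=F$. All recession directions of $C$ lie in $B$, so the closed convex set $C\cap A$ is compact. Hence $F\cap A$ is compact.

**Step 6. Conclusion.** Regard $\mathcal A$ as an algebra on $A$. It is closed under $L$ by Step 2, and the basic function $\{1-\mathrm{dist}(\cdot,F)\}_+$ has compact support in $A$. By Lemma 2(b), $|x_A-c|^2$ is basic for some $c$, which we take as the origin. By Lemma 2(c), the classes are the level sets of a Laplacian reduction $q$. This proves (i).

Step 2 with $f=|x_A|^2/2$ shows that $x_A^T\nabla\ell_t(x)$ is a basic function $b_t(x_A)$. Therefore

$$\ell_t(x_A,x_B)-\ell_t(0,x_B)=\int_0^1b_t(\lambda x_A)\,\frac{d\lambda}{\lambda}.$$

The right side is basic because the $q_i$ are homogeneous. So the two components of $W_t$ are independent, and the density of the first is a function of $q$. Letting $t\to0$ gives (ii). □

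A single response is enough for Theorem 1 if $T(X)$ is boundedly complete for it. In that case the functions $E\{h(Y)|X\}$ are $L^1(u)$-dense in $\mathcal G$, by the Hahn–Banach theorem. Since $K_tg(x)$ is continuous in $g\in L^1(u)$, sufficiency of $T(W_t)$ for that response gives (3).

Some such condition is needed. For two normal classes with mean zero and covariances $\mathrm{diag}(1,2)$ and $\mathrm{diag}(2,1)$, the reduction $x_1^2-x_2^2$ is sufficient at every noise level, although it is not stable.

## 3 Reductions that Keep their Dimension

Li and Yin (2007) allow the reduction to change with the noise. We now allow an arbitrary change, and ask only that the dimension not grow.

Let $T:\mathbb R^p\to\mathbb R^m$ be real-analytic with maximal rank $k\ge1$, and put

$$k(t)=\max_x\ \dim\mathrm{span}\{\nabla K_tg(x):g\in\mathcal G\}.$$

This is the dimension of the regression of $T(X)$ on $W_t$. By the rank theorem and analyticity, any $C^1$ sufficient reduction for that regression has at least $k(t)$ components. Near almost every point, $k(t)$ of the functions $K_tg$ determine the rest. We say that $T$ *keeps its dimension* if $k(t)=k$ for all small $t$.

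An analytic function $f$ *depends on* $T$ if $(T,f)$ has rank at most $k$ everywhere. It suffices to check this on a non-empty open set.

**Theorem 2** *Let $X$ have a continuous positive density, and let $T$ be real-analytic with maximal rank $k\ge1$. Then $k(t)\ge k$ for small $t$. If $T$ keeps its dimension, it solves the isoparametric equations:*

$$\Gamma(T_i,T_j)\ \text{ and }\ LT_i\ \text{ depend on } T,\qquad i,j=1,\dots,m. \tag{8}$$

*Conversely, if $X\sim N(\mu,\sigma^2I_p)$, every such solution keeps its dimension.*

**Proof of Theorem 2:** Let $\mathcal A$ be the algebra of analytic functions that depend on $T$. Every basic analytic function belongs to it. Put $g_i=\tanh T_i$, numbered so that $\omega=dg_1\wedge\dots\wedge dg_k$ is not identically zero. By (4),

$$\omega_t=dK_tg_1\wedge\dots\wedge dK_tg_k\to\omega$$

locally uniformly, so $k(t)\ge k$ for small $t$.

Suppose $k(t)=k$, and let $C_t=t^{-1}\{K_t(g_ig_j)-K_tg_i\,K_tg_j\}$. Then $d(C_t\omega_t)=dC_t\wedge\omega_t=0$. Passing to the limit in distributions with (4) gives $d\Gamma(g_i,g_j)\wedge\omega=0$. By the chain rule, $\mathcal A$ is closed under $\Gamma$.

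Next we show that the eigenvalues of $H_f$ are locally constant along regular classes, for every $f\in\mathcal A$. The argument is of the focal point type used by Wang (1987) and Alexandrino and Radeschi (2015). Let $x$ be regular, let $S$ be a small connected piece of its class, and let $f_1,\dots,f_k\in\mathcal A$ have independent gradients on $S$. By Lemma 1(a), $f_i\circ\Phi_s\in\mathcal A$. So

$$D(s)=\det\{\Gamma(f_i\circ\Phi_s,f_j)\}_{i,j}$$

has the same value at all points of $S$. It is analytic in $s$, and $D(0)\ne0$.

Suppose $D(s)\ne0$ and $y\in S$. Then $\Phi_s(y)$ is regular, and the vectors $\{I+sH_f(y)\}\nabla f_i(\Phi_s(y))$ span $N_y$. A null vector of the symmetric matrix $I+sH_f(y)$ is orthogonal to these vectors, hence tangent to $S$. By Lemma 1(b), the map $z\mapsto z-s\nabla h(z)$ is a smooth left inverse of $\Phi_s$ on $S$. So that null vector is zero.

Thus the eigenvalues of $H_f(y)$, $y\in S$, lie in the countable set $\{0\}\cup\{-1/s:D(s)=0\}$. By continuity they are constant on $S$. Therefore

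$$Lf\in\mathcal A,\qquad \mathrm{tr}(H_f^2)\in\mathcal A, \tag{9}$$

and (8) follows.

Conversely, (8) and the chain rule make $\mathcal A$ closed under $L$. By Lemma 2(a), $P_sg\in\mathcal A$ for $g\in\mathcal G$. For $X\sim N(\mu,\sigma^2I_p)$ we have $K_tg(x)=P_{\rho t}g\{\mu+\rho(x-\mu)\}$, where $\rho=\sigma^2/(\sigma^2+t)$. Hence $k(t)\le k$. □

**Corollary 1** *Let $X$ have a continuous positive density. If a real-analytic scalar reduction keeps its dimension, it is a function of a linear form or of the squared distance to an affine subspace.*

**Proof of Corollary 1:** The case $p=1$ is trivial. Otherwise, near a point where $\nabla T\ne0$, both $|\nabla T|$ and $LT$ are functions of $T$. By the theorem of Levi-Civita and Segre (see Cecil and Ryan 2015, Chapter 3), the level sets of such a function are locally parallel hyperplanes, concentric spheres or coaxial spherical cylinders.

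So $\nabla T$ is parallel to $\nabla f$ on an open set, where $f=a^Tx$ or $f=|x_A-c|^2$ with $\dim A\ge2$. By analyticity this holds everywhere. The level sets of $f$ are connected, and the result follows. □

Under normality the solutions need not be polynomial. The real and imaginary parts of $z=(x_1+ix_2)e^{-ix_3}$ solve (8), since $Lz=-z$, $\Gamma(z,z)=-z^2$ and $\Gamma(z,\bar z)=2+|z|^2$. Their level sets in $\mathbb R^3$ are helices around an axis.

## 4 The Quadratic Component and a Characterization of Normality

Bura and Forzani (2015, Theorem 2) showed that only normality allows the quadratic part of (1) to be dropped. Under measurement error an analogous statement holds for arbitrary non-linear reductions, with no model for $X|Y$.

**Corollary 2** *Let $X\sim EC_p(\mu,\Sigma,g)$ be non-normal, with an almost everywhere positive density. Every non-constant stable reduction determines $(X-\mu)^T\Sigma^{-1}(X-\mu)$.*

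**Proof of Corollary 2:** An elliptically contoured vector with two independent non-degenerate blocks is normal (Kelker 1970). So $B=\{0\}$ in Theorem 1. Move the origin to $c$. The density is basic, and by Lemma 2(c) so is the characteristic function $e^{i\mu^Tx}\psi(x^T\Sigma x)$.

Dilations preserve the relation $\sim$. Hence $x\sim x'$ implies $|\psi(\lambda x^T\Sigma x)|=|\psi(\lambda x'^T\Sigma x')|$ for all $\lambda>0$. Since $\psi$ is continuous, equals one at zero and vanishes at infinity, $x^T\Sigma x=x'^T\Sigma x'$. Taking small dilations then gives $\mu^Tx=\mu^Tx'$.

Closure under $\Gamma$ now shows that $x^T\Sigma^jx$ and $\mu^T\Sigma^jx$ are basic for all $j\ge0$. The result follows because $\Sigma^{-1}$ is a polynomial in $\Sigma$. □

Laplacian reductions also reappear when only the dimension has to be kept. Call two analytic maps *locally equivalent* if the components of each depend on the other.

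**Theorem 3** *Let $X$ have a positive real-analytic density $u$, and let $T$ be real-analytic and non-constant.*

*(a) Suppose $|T(x)|\to\infty$ as $|x|\to\infty$. Then $T$ keeps its dimension if and only if it is locally equivalent to $q(x-c)$, for some $c$ and some Laplacian reduction $q$ on $\mathbb R^p$, and $\log u(x)-a^Tx$ depends on $T$ for some $a\in\mathbb R^p$.*

*(b) Suppose $X$ is spherical about the origin and not normal. Then $T$ keeps its dimension if and only if it is locally equivalent to a Laplacian reduction on $\mathbb R^p$. In particular, $|x|^2$ must depend on $T$.*

The proof is given in Appendix A.3. By Theorems 2 and 3(b), when $p\ge2$ the normal is the only spherical law with a positive analytic density under which a reduction can keep its dimension without involving the radius.

## 5 Stable Reductions from Inverse Regression

Call a stable reduction *full* if $A=\mathbb R^p$ in Theorem 1. Every non-constant stable reduction is full unless $X$ splits into two independent orthogonal blocks.

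Assume $E(X)=0$. For $j\ge1$ and $h$ with $E\{|h(Y,|X|)|\,|X|^j\}<\infty$, define the inverse moment polynomial

$$m_{h,j}(x)=E\{h(Y,|X|)\,(x^TX)^j\}.$$

When $h$ is the indicator of a slice of $Y$, the orders $j=1,2,3$ give the moments used by SIR, SAVE and Yin and Cook (2003). Let $\mathcal P_J$ be the smallest Laplacian algebra on $\mathbb R^p$ containing all $m_{h,j}$ with $j\le J$, and let $q^{(J)}$ be its reduction.

**Theorem 4** *Let $X$ have mean zero and an almost everywhere positive density, and let $Y$ be any response. Each $q^{(J)}$ is a function of every full stable reduction that is sufficient for $Y$. For some finite $J$, the reduction $q^{(J)}$ is itself sufficient and stable, and so it is the minimal full stable sufficient reduction.*

**Proof of Theorem 4:** Let $q(x-c)$ be full, stable and sufficient, and take its level sets as the classes. The density $u$ is basic. Lemma 2(c), applied about $c$, shows that $(x-c)^TE(X-c)$ is basic. Hence so are $c^Tx$ and $|x|^2$.

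By sufficiency, $E\{h(Y,|X|)\mid X=y\}u(y)$ has a basic version. Lemma 2(c), now applied about the origin, shows that $m_{h,j}$ is basic and that the basic polynomials contain $\mathcal P_J$. This proves the first claim.

The sets $\{(x,x'):q^{(J)}(x)=q^{(J)}(x')\}$ are algebraic and decrease with $J$, so they are constant from some $J$ on. For that $J$, every $m_{h,j}$ is a function of $q^{(J)}$. Let $g=E\{h_0(Y)|X\}$ with $h_0$ bounded, and put $h=h_0(Y)e^{-|X|^2/2t}$. Then

$$P_t(gu)(x)=(2\pi t)^{-p/2}e^{-|x|^2/2t}\sum_{j\ge0}\frac{m_{h,j}(x)}{t^j\,j!},$$

where $m_{h,0}$ is constant. This is a function of $q^{(J)}$. Letting $t\to0$ shows the same for $gu$, and the choice $h_0=1$ shows it for $u$. Hence $q^{(J)}$ is sufficient, and it is stable by Theorem 1. □

In the model of Bura and Forzani (2015), the polynomials $m_{h,1}$ span the linear part of (1). Suppose the error covariance is proportional to their $\Delta$, and $X$ has a finite mean and a positive density. Then (1) is equivalent to $q^{(1)}$, and it is the minimal full stable sufficient reduction for every choice of the generators $g_Y$.

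## 6 Discussion

Any function can be a sufficient reduction, but for predictors with a positive density only Laplacian reductions remain sufficient under normal measurement error for every response. The reduction for elliptically contoured inverse predictors is the first member of the sequence $q^{(1)},q^{(2)},\dots$. The later members are generated by higher inverse moments, whose coefficients are expectations and can be estimated by sample means.

Three questions are not settled here. Our necessity results use all small error variances, and we do not know whether a single variance suffices. For reductions that only keep their dimension, we have identified the admissible densities in the two cases of Theorem 3, but not in general. Finally, Theorem 4 is a population result, and it gives neither a bound on $J$ nor a rule for choosing $J$ from data.

## Appendix

### A.1 Proof of Lemma 1

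(a) Fix $h\in\mathcal A$, and let $S_n(f_1,\dots,f_n)=D^nh(\nabla f_1,\dots,\nabla f_n)$, which is symmetric and multilinear. Since $H_f\nabla f=\nabla\Gamma(f,f)/2$,

$$S_{n+1}(f,\dots,f)=\Gamma\{f,S_n(f,\dots,f)\}-\tfrac n2S_n\{\Gamma(f,f),f,\dots,f\}.$$

By induction and polarization, every $S_n$ takes values in $\mathcal A$. The analytic function $s\mapsto h(\Phi_s(x))$ has derivatives $S_n(f,\dots,f)(x)$ at zero. It is therefore the same function for $x$ and $x'$.

(b) Choose $k$ members of $\mathcal A$ with independent gradients at $x$. Their Gram determinant at $\Phi_s(x)$ is analytic in $s$ and non-zero at $s=0$. This gives the first claim.

Put $v=\nabla f(x)$ and $y=\Phi_s(x)$. For $h\in\mathcal A$ the function $h\circ\Phi_s$ is basic, so $\{I+sH_f(x)\}N_y\subset N_x$. Equality holds if $y$ is regular and the matrix is invertible. Since

$$\{I+sH_f(x)\}v=\nabla\{f+\tfrac s2\Gamma(f,f)\}(x)\in N_x,$$

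we then have $v\in N_y$. The matrix is singular for only finitely many $s$, and $N_y$ is continuous on the regular set. So $v\in N_y$ whenever $y$ is regular.

Choose $h\in\mathcal A$ with $\nabla h(y)=v$, and let $x'\sim x$. The vectors $\nabla h(\Phi_s(x'))$ and $\nabla f(x')$ both have length $|v|$. Their inner product is the derivative of $r\mapsto h(\Phi_r(x'))=h(\Phi_r(x))$ at $r=s$, which is $|v|^2$. Hence the two vectors are equal. □

### A.2 Proof of Lemma 2

(a) Let $U$ be uniform on the unit sphere, and let $f\in\mathcal A$. The function $r\mapsto Ef(x+rU)$ is analytic on $\mathbb R$. By Pizzetti's formula, its Taylor coefficients at zero are universal multiples of the numbers $L^jf(x)$. So it is the same function for $x$ and $x'$.

Applying this to products shows that the bounded vectors $\{f_i(x+rU)\}_{i\le n}$ and $\{f_i(x'+rU)\}_{i\le n}$ have equal moments, hence equal laws. A basic function is a Borel function of countably many $f_i$. Mixing over $r$ completes the proof.

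(b) By (a), $\int g(y)e^{-\beta|x-y|^2}dy$ is basic for every $\beta>0$. Differentiating at $\beta=0$ shows that $\int g(y)|x-y|^2dy$ is basic. This is a positive multiple of $|x-c|^2$ plus a constant, where $c$ is the barycenter of $g$.

(c) First let $g$ be integrable with compact support. Applying (a) to $g(y)e^{\beta|y|^2}$ shows that $\int g(y)e^{2\beta x^Ty}dy$ is basic for all $\beta>0$. Its Taylor coefficients in $\beta$ give the claim for moments, and summing them gives the claim for the Fourier transform. The general case follows by truncating in $|y|$.

If $f$ is a basic polynomial, so is $P_tf$, and differentiating at $t=0$ shows that $Lf$ is basic. The basic polynomials thus form a Laplacian algebra.

Suppose they all agree at $x$ and $x'$. Let $f\in\mathcal A$, and let $\chi$ be a continuous radial function with compact support that equals one at $x$ and $x'$. The moments of $f\chi e^{-|y|^2/2t}$ are basic polynomials, so expanding the normal kernel gives $P_t(f\chi)(x)=P_t(f\chi)(x')$. Letting $t\to0$ gives $f(x)=f(x')$. □

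### A.3 Proof of Theorem 3

Let $\mathcal A$ be the algebra of analytic functions that depend on $T$, and let $\ell=\log u$.

Under the stated conditions of either part, the chain rule shows that $\mathcal A$ is closed under $L$. Also $u(x)=e^{a^Tx}b(x)$ with $b$ basic, where $a=0$ in part (b). For $g\in\mathcal G$,

$$K_tg(x)=P_t(gb)(x+ta)/P_tb(x+ta).$$

By Lemma 2(a), $k(t)\le k$. Theorem 2 gives equality for small $t$.

Conversely, suppose $T$ keeps its dimension, so that (9) holds. Let $f\in\mathcal A$. Near a point where $\omega\ne0$, the functions $f$ and $\Gamma(f,f)$ agree with bounded smooth functions $g$ and $\gamma$ of $T$. Put

$$R_t=K_t(g^2)-(K_tg)^2-tK_t\gamma,\qquad \mathcal L_t=\tfrac12L+\Gamma(\ell_t,\cdot).$$

Since $u$ is smooth and integrable, $R_t$ is smooth up to $t=0$. By (2),

$$\partial_tR_t=\mathcal L_tR_t+|\nabla K_tg|^2-K_t\gamma.$$

Near the chosen point, $R_t$ and $\partial_tR_t$ therefore vanish at $t=0$, and

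$$\partial_t^2R_t\big|_{t=0}=2\Gamma(f,\mathcal L_0f)-\mathcal L_0\Gamma(f,f)=2\nabla f^TH_\ell\nabla f-\mathrm{tr}(H_f^2).$$

Because $k(t)=k$, we have $dR_t\wedge\omega_t=0$. Dividing by $t^2$ and letting $t\to0$ shows that the last display belongs to $\mathcal A$. By (9), $\nabla f^TH_\ell\nabla f\in\mathcal A$ for every $f\in\mathcal A$.

Apply this to the function $h$ of Lemma 1(b). For regular $x$ and $x'\sim x$, the functions $\ell(\Phi_s(x))$ and $\ell(\Phi_s(x'))$ have the same second derivative in $s$. Hence

$$\ell(x'+s\nabla f(x'))-\ell(x+s\nabla f(x))\quad\text{is affine in } s. \tag{10}$$

(a) A compactly supported function of $T$ has compact support in $\mathbb R^p$. By Lemma 2(b) and (c), $T$ is locally equivalent to some $q(x-c)$. Take $c=0$ and $f=|x|^2/2$ in (10). Then $\ell(\lambda x')-\ell(\lambda x)$ is affine in $\lambda$ and vanishes at zero. So it equals $\lambda a^T(x'-x)$ with $a=\nabla\ell(0)$. Thus $\ell(x)-a^Tx$ is constant on regular classes, and it belongs to $\mathcal A$.

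(b) Write $\ell(x)=\varphi(|x|^2)$, and suppose $|x|^2\notin\mathcal A$. There are then a regular point $x\notin N_x$ and a smooth curve $x'(\tau)$ in its class, with $x'(0)=x$, along which $|x'|^2$ has derivative $b_0\ne0$ at zero. Choose $f\in\mathcal A$ with $v=\nabla f(x)\ne0$. The line $x+sv$ avoids the origin, because $x\notin N_x$.

Differentiate (10) at $\tau=0$, noting that $|\nabla f|$ is constant along the curve. This shows that $\varphi'(|x+sv|^2)(b_0+b_1s)$ is affine in $s$ for some $b_1$. So $\varphi'(|x+sv|^2)$ is a ratio of affine functions of $s$. It is also symmetric about $s=-x^Tv/|v|^2$, and is therefore constant.

By analyticity $\varphi$ is affine, so $X$ is normal, a contradiction. Hence $|x|^2\in\mathcal A$, and Lemma 2(c) completes the proof. □
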